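# Instance-Optimal Confidence Bounds for Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Optimization via Importance Sampling (POIS) rests on a confidence bound whose penalty is $\|f\|_\infty\sqrt{(1-\delta)d_2(P\|Q)/(\delta N)}$. Later work made the dependence on $\delta$ logarithmic and obtained optimal rates. In this paper, we ask how good such a bound can be for a *given* target $P$ and behavioral distribution $Q$, with no assumption on the Rényi divergence. We first give an explicit penalty that is finite whenever $P\ll Q$. We then determine the minimax failure probability of every pair with nonatomic $Q$, at every sample size, up to a factor $O(\log\log(1/\delta))$. This factor is a universal constant for Gaussian mean shifts in any dimension. Finally, under a non-lattice condition, we find the minimax failure probability up to a factor $1+o(1)$ as $\delta\to0$, including cases where the weights have infinite variance.

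## 1 Introduction

Off-policy methods evaluate a target distribution $P$ with samples from a behavioral distribution $Q$. Metelli, Papini, Faccio and Restelli [1] based POIS on the following result. Let $w=\mathrm dP/\mathrm dQ$ and $d_2=\mathbb E_Q[w^2]<\infty$. For bounded $f$ and i.i.d. $x_1,\dots,x_N\sim Q$, with probability at least $1-\delta$,

$$
\mathbb E_P[f]\ \ge\ \frac1N\sum_{i=1}^N w(x_i)f(x_i)-\|f\|_\infty\sqrt{\frac{(1-\delta)\,d_2}{\delta N}}. \tag{1}
$$

The polynomial dependence on $\delta$ cannot be avoided with this estimator [3]. Truncation [2], power-mean corrections [3, 4] and logarithmic smoothing [5] all give penalties of order $\sqrt{d_2\log(1/\delta)/N}$. Catoni's estimator [6] gives the leading constant $\sqrt2$.

These guarantees summarize the pair $(P,Q)$ by one moment, which can be very misleading. For Gaussians with identity covariance and means at distance $R$, they need $N\gg e^{R^2}$, although about $e^{R^2/2}$ samples suffice [7]. If the target variance is at least twice the behavioral one, then $d_2=\infty$. Yet in parameter-based POIS the whole law of $w$ is known.

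Some guarantees do adapt to the pair. The Switch estimator has optimal mean squared error up to constants [8], and [9] covers general $f$-divergences. The convex-programming estimators of Juditsky and Nemirovski [10] have a confidence radius within a factor of the optimum that tends to 2 as $\delta\to0$. Their method gives a Chernoff bound $\rho^N$ on the failure probability, where $\rho$ is a Hellinger affinity [11, 12]. Appendix A gives a fuller comparison.

In this paper, we go below the Chernoff bound and determine the minimax failure probability itself. After fixing the problem (Section 2), we compute $\rho$ in closed form and obtain an explicit replacement for (1) (Section 3). This step specializes the method of [10, 11]. The main results are in Section 4. For an explicit quantity $s$, the minimax failure probability is $\rho^N/(1+s)$ up to a doubly logarithmic factor, and it is asymptotic to $\rho^N/(\sqrt{2\pi}\,s)$ for non-lattice weights. The upper bounds use a new nonlinear correction of the estimator. Section 5 applies the results to Gaussian hyperpolicies. All proofs are in Appendix B.

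## 2 Preliminaries

Let $P\ll Q$ be probability measures and $w=\mathrm dP/\mathrm dQ$. We rescale so that $\|f\|_\infty\le1$, and write $\mu=\mathbb E_P[f]$. An *estimator* is a possibly randomized function of $(x_i,f(x_i))_{i\le N}$, where the $x_i$ are i.i.d. from $Q$. It may depend on $P$, $Q$, $N$ and the desired accuracy.

The *minimax failure probability* at penalty $\varepsilon$ is

$$
\mathcal R_N(\varepsilon)=\inf_{\widehat\mu}\ \sup_{\|f\|_\infty\le1}\ \max\big\{\Pr(\widehat\mu>\mu+\varepsilon),\ \Pr(\widehat\mu<\mu-\varepsilon)\big\}.
$$

The first probability says that $\widehat\mu-\varepsilon$ is a valid lower bound, as in (1). The second says that this bound is within $2\varepsilon$ of the truth. Without it, the constant $-1$ would be a perfect estimator. The optimal penalty is $\varepsilon^*_\delta=\inf\{\varepsilon:\mathcal R_N(\varepsilon)\le\delta\}$.

All upper bounds below hold for every $Q$. The lower bounds assume that $Q$ has no atoms. The letter $C$ denotes universal constants, and $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$.

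## 3 Evaluation via Corrected Importance Weights

The role of $d_2$ is taken by the function

$$
G(b)=\mathbb E_Q\sqrt{1+b^2w^2},\qquad b>0,
$$

which is always finite.

**Theorem 3.1.** *Let $0<\delta<1/2$, $r=(2\delta)^{1/N}$, $b>0$ and $\varepsilon\ge(G(b)-r)/b$. Let $\zeta$ be independent of the sample, with $\Pr(\zeta>u)=1/(1+e^{2u})$, and set*

$$
\widehat\mu=\frac r{Nb}\Big(\sum_{i=1}^N f(x_i)\operatorname{arsinh}\big(b\,w(x_i)\big)+\zeta\Big).
$$

*Then $\mu\ge\widehat\mu-\varepsilon$ with probability at least $1-\delta$, and likewise $\mu\le\widehat\mu+\varepsilon$. If $\zeta$ is omitted, both statements hold with probability at least $1-2\delta$.*

Optimizing over $b$ gives the penalty

$$
\varepsilon_\delta=\inf_{b>0}\frac{G(b)-(2\delta)^{1/N}}{b}.
$$

By Jensen's inequality, $G(b)\le\sqrt{1+b^2d_2}$. The choice $b=\sqrt{1-r^2}/(r\sqrt{d_2})$ then gives

$$
\varepsilon_\delta\le\sqrt{d_2\big(1-(2\delta)^{2/N}\big)}\le\sqrt{\frac{2d_2\log(1/(2\delta))}N}<\sqrt{\frac{(1-\delta)d_2}{\delta N}}. \tag{2}
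$$

So (1) is improved for all $\delta<1/2$, even when only $d_2$ is known. For $1<\alpha\le2$, the inequality $\sqrt{1+y^2}\le1+y^\alpha$ similarly gives

$$
\varepsilon_\delta\le2\,(\mathbb E_Q w^\alpha)^{1/\alpha}\Big(\frac{\log(1/(2\delta))}{N}\Big)^{1-1/\alpha}.
$$

**Quantities attached to a pair.** Fix $\varepsilon\in(0,1)$. Let $a>0$ be the unique number for which

$$
\psi=\operatorname{arsinh}(aw)\quad\text{satisfies}\quad\mathbb E_P[\tanh\psi]=\varepsilon .
$$

Define

$$
\rho=\mathbb E_Q[\operatorname{sech}\psi],\qquad \Lambda=N\log\frac1\rho,\qquad \mathrm dQ_*=\frac{\operatorname{sech}\psi}{\rho}\,\mathrm dQ,\qquad v=\mathbb E_{Q_*}[\psi^2],\qquad s=\sqrt{Nv}.
$$

Let $\nu$ be the law of $\psi$ under the probability measure $\psi^2\,\mathrm dQ_*/v$. Let $L_0$ be the smallest $L\ge2$ with $\nu([0,L])\ge1/2$. All these quantities are computed from the law of $w$.

**Lemma 3.2.**

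1. *$\rho=\min_{b>0}\{G(b)-b\varepsilon\}$, with the minimum at $b=a$. Moreover, $\Lambda$ is convex in $\varepsilon$ and vanishes as $\varepsilon\to0$.*
2. *$\sqrt{1-\varepsilon^2}\le\rho\le\sqrt{1-\varepsilon^2/d_2}$.*
3. *If $\varepsilon\le4/5$, then $\rho\ge3/5$, $v\le4/3$ and $s^2\le4\Lambda$. If also $s\ge1$, then $L_0\le C\log(e+\Lambda)$.*

In this notation, Theorem 3.1 gives $\mathcal R_N(\varepsilon)\le\rho^N/2$.

## 4 Optimal Concentration Inequalities

### 4.1 Finite Samples

**Theorem 4.1.** *Let $P\ll Q$, $N\ge1$ and $0<\varepsilon\le4/5$. There is an estimator such that, for every $f$ with $\|f\|_\infty\le1$, each of the inequalities $\mu\ge\widehat\mu-\varepsilon$ and $\mu\le\widehat\mu+\varepsilon$ fails with probability at most $\rho^N\min\{1/2,\ CL_0/s\}$. If $Q$ has no atoms, then*

$$
\frac1{12}\cdot\frac{\rho^N}{1+s}\ \le\ \mathcal R_N(\varepsilon)\ \le\ \rho^N\min\Big\{\frac12,\frac{CL_0}s\Big\}\ \le\ C'\log(e+\Lambda)\cdot\frac{\rho^N}{1+s}, \tag{3}
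$$

*where $C'$ is also universal.*

At failure probability $\delta=\mathcal R_N(\varepsilon)$ we have $\Lambda\le\log(1/\delta)$. The two ends of (3) therefore differ by $O(\log\log(1/\delta))$ for small $\delta$, uniformly in $P$, $Q$ and $N$. Neither end can be improved in order. Theorem 4.3 attains the left one, and Example B.6 attains the right one.

The lower bound also shows that the simple penalty of Section 3 has the optimal leading constant, uniformly over all pairs.

**Corollary 4.2.** *Let $Q$ have no atoms, $0<\delta<1/2$ and $\ell=\log(1/(2\delta))$. If $\varepsilon_\delta\le4/5$, then*

$$
\Big(1-\frac{\log(6+12\sqrt\ell)}{\ell}\Big)\varepsilon_\delta\ \le\ \varepsilon_\delta^*\ \le\ \varepsilon_\delta .
$$

### 4.2 The Exact Constant

**Theorem 4.3.** *Consider a sequence of problems $(P_n,Q_n,N_n,\varepsilon_n)$, with $P_n\ll Q_n$, $Q_n$ nonatomic and $0<\varepsilon_n\le4/5$. Suppose that $s_n\to\infty$, and that $\nu_n$ converges weakly to a probability measure on $[0,\infty)$ with no atom in $(0,\infty)$. Then*

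$$
\mathcal R_{N_n}(\varepsilon_n)=(1+o(1))\,\frac{\rho_n^{N_n}}{\sqrt{2\pi}\,s_n}.
$$

For two simple hypotheses, such asymptotics go back to Bahadur and Rao [13]. The theorem says that one estimator achieves them against all bounded $f$ at once. Hence estimating $\mu$ is asymptotically no harder than distinguishing sign-valued observations with conditional mean $\tanh\psi$ from those with conditional mean $-\tanh\psi$.

### 4.3 The Estimator

Draw independent signs $\sigma_i\in\{-1,1\}$ with conditional means $f(x_i)$. Put $Y_i=\sigma_i\psi(x_i)$ and $S=\sum_iY_i$.

The factor $1/s$ comes from the spread of $S$ under an exponentially tilted law. The difficulty is that this law depends on $f$, and some functions make the spread too small. We add a correction that detects these functions. It relies on the fact that, under the tilt by $e^Y$, the mean of $u(x)e^{-Y}$ is known up to normalization for every $u$.

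Fix $\eta\in(0,1/10]$ and $L>0$ such that $Q_*(\psi\le L)\ge1/2$ and $v_L:=\mathbb E_{Q_*}[\psi^2;\psi\le L]>0$. Define

$$
u_1=\frac{\psi}{\sinh\psi}\mathbf 1_{\{\psi\le L\}},\qquad u_2=\frac{\psi^2}{\cosh\psi}\mathbf 1_{\{\psi\le L\}},\qquad b_k=\frac{\mathbb E_Q[u_k]}\rho,\qquad V_k^\pm=\frac1N\sum_{i=1}^Nu_k(x_i)e^{\pm Y_i},
$$

with $u_1=1$ where $\psi=0$. Note that $b_2=v_L$. Set

$$
t_1=\eta\sqrt{v_L},\qquad t_2=\eta v_L,\qquad \kappa=\frac{\eta^2Nv_L}{400(1+L)^2},\qquad E_\pm=\big\{|V_k^\pm-b_k|\le2t_k\text{ for }k=1,2\big\}.
$$

The estimator is

$$
\widehat\mu=\frac{\rho}{Na}\,(S+Z),\qquad Z=\kappa\,(\mathbf 1_{E_+}-\mathbf 1_{E_-}). \tag{4}
$$

Once its parameters are fixed, it is computed in $O(N)$ operations.

## 5 Application to Policy Optimization

In parameter-based POIS, $P$ and $Q$ are induced by Gaussian hyperpolicies, so $G$ is an integral over a known law. Theorem 3.1 supplies the surrogate $\widehat\mu-\varepsilon$, whose corrected weights are smooth functions of $w$. For Gaussian pairs, the optimality results take a simpler form.

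**Corollary 5.1.** *Let $Q$ have no atoms and $0<\varepsilon\le4/5$. Suppose that $\log w$ has a log-concave distribution function under $P$. Then $\mathcal R_N(\varepsilon)$ is within universal constant factors of $\rho^N/(1+s)$, for every $N$. This covers any two Gaussians with a common nonsingular covariance, in any dimension.*

**Corollary 5.2.** *Fix $P\ll Q$ such that the law of $w$ under $Q$ has no atoms. Suppose that $u\mapsto\mathbb E_Q[w^2;w\le u]$ is regularly varying at infinity, with index in $[0,1]$. Then the conclusion of Theorem 4.3 holds along every sequence $(N_n,\varepsilon_n)$ with $0<\varepsilon_n\le4/5$ and $s_n\to\infty$.*

The regular variation condition holds whenever $d_2<\infty$. Corollary 5.2 also covers every pair of distinct univariate Gaussians, including those with $d_2=\infty$.

## 6 Discussion and Conclusions

We replaced the Rényi penalty in (1) by one that is adapted to the pair $(P,Q)$, and we identified the best failure probability that any estimator can achieve for that pair.

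The results have four limitations.

- The optimal estimators use the law of $w$. When it is unknown, as in action-based POIS, Theorem 3.1 still applies with any upper bound on $G$.
- Like (1), the bounds concern a fixed target. Selecting a target with the same data requires a union bound or fresh samples.
- We did not compute the constant $C$ in (3).
- Theorem 4.3 requires $s\to\infty$, so it does not give the exact constant at a fixed confidence level.

## Index of the Appendix

- Appendix A compares the results with earlier work.
- Appendix B contains all proofs.

## A Related Works

| Work | Information used | Guarantee |
|---|---|---|
| POIS [1] | $d_2$ | penalty $\sqrt{(1-\delta)d_2/(\delta N)}$ |
| [2–5] | a moment of the weights | logarithmic dependence on $1/\delta$ |
| Catoni [6] | $d_2$ | penalty $\sqrt{2d_2\log(1/\delta)/(N-2\log(1/\delta))}$ |
| Switch [8] | $P,Q$ | mean squared error optimal up to constants |
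| [10, 11] | $P,Q$ | Chernoff bound; radius optimal up to a factor $2+o(1)$ |
| Theorem 4.1 | law of $w$ | failure probability optimal up to $O(\log\log(1/\delta))$ |
| Theorem 4.3 | law of $w$ | failure probability optimal up to $1+o(1)$ |

The closest work is [10, 11]. The idea of testing two convex families through their Hellinger-closest pair is due to Le Cam and Birgé (see [12]). Van Parys and Zwart [14] use convex analysis to construct optimal mean estimators over moment classes, where the law of the weights is not fixed.

Theorem 3.1 is an explicit instance of this approach, and we claim no novelty for its method. The two-point lower bound, exponential tilting and Fourier smoothing are also classical. To our knowledge, the correction (4) and the minimax statements of Section 4 are new.

## B Proofs and Derivations

### B.1 Proofs for Section 3

**Proof of Theorem 3.1.** Let $y=\operatorname{arsinh}(bw)$ and $\tau=b(\mu+\varepsilon)/r$. By convexity, $e^{fy}\le\cosh y+f\sinh y$. Hence

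$$
\mathbb E_Q[e^{fy}]\le G(b)+b\mu\le r(1+\tau)\le re^\tau .
$$

Since $\Pr(\zeta>u)\le e^{-u}/2$ for all real $u$,

$$
\Pr(\widehat\mu>\mu+\varepsilon)=\Pr\Big(\zeta>N\tau-\sum_if(x_i)y(x_i)\Big)\le\tfrac12e^{-N\tau}(re^\tau)^N=\delta .
$$

Without $\zeta$, Markov's inequality gives $2\delta$. Replacing $f$ by $-f$ gives the other tail. ∎

**Proof of Lemma 3.2.** The derivative $G'(b)=\mathbb E_P[\tanh\operatorname{arsinh}(bw)]$ is continuous and increases strictly from 0 to 1. So $a$ exists, is unique, and minimizes $G(b)-b\varepsilon$. The minimum equals

$$
\mathbb E_Q[\cosh\psi-\sinh\psi\tanh\psi]=\rho .
$$

Thus $\rho$ is concave in $\varepsilon$, and $\Lambda$ is convex. Part 2 follows by minimizing over $b$ in

$$
\sqrt{1+b^2}\le G(b)\le\sqrt{1+b^2d_2}.
$$

It also shows that $\Lambda\to0$ as $\varepsilon\to0$.

For part 3, $\rho\ge3/5$ by part 2. Since $\mathbb E_{Q_*}[\cosh\psi]=1/\rho$,

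$$
v\le2\,\mathbb E_{Q_*}[\cosh\psi-1]=2(1/\rho-1)\le\min\{4/3,\ 4\log(1/\rho)\}.
$$

For $\psi>u\ge2$ we have $\psi^2\le Ce^{-u/2}(\cosh\psi-1)$. Therefore $s^2\,\nu((u,\infty))\le Ce^{-u/2}\Lambda$. If $s\ge1$, this gives $\nu((u,\infty))\le1/2$ for some $u\le C\log(e+\Lambda)$. ∎

### B.2 The Lower Bound

Let $\Pi_*$ be the law of $(x,\sigma)$ under which $x\sim Q_*$ and $\sigma$ is an independent uniform sign. For any law of $(x,\sigma)$, write $Y=\sigma\psi(x)$, and let $S$ be the sum of $N$ independent copies of $Y$.

**Lemma B.1.** *If $Q$ has no atoms, then $\mathcal R_N(\varepsilon)\ge\frac12\rho^N\,\mathbb E_{\Pi_*}[e^{-|S|}]$.*

*Proof.* Take $a'>a$ and $g=\tanh\operatorname{arsinh}(a'w)$, so that $\varepsilon':=\mathbb E_P[g]>\varepsilon$. Let $\Pi'_\pm$ be the laws with $x\sim Q$ and $\mathbb E[\sigma\mid x]=\pm g(x)$.

Fix $\gamma>0$. Since $P+Q$ is nonatomic, there is a finite partition into cells of $(P+Q)$-measure at most $\gamma$, on each of which $g$ oscillates by at most $\gamma$. Let $g_j$ be a value of $g$ on cell $j$.

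Define two priors on $f$, indexed by $\pm$. Under each, $f$ is constant on cells, and its values are independent signs with means $\pm g_j$. Then $\mu$ has mean within $\gamma$ of $\pm\varepsilon'$ and variance at most $\gamma$. Hence $\pm\mu>\varepsilon$ with probability tending to one as $\gamma\to0$.

Two sample points share a cell with probability at most $N^2\gamma$. So the law of the data is within total variation distance $(N^2+N)\gamma$ of $(\Pi'_\pm)^N$.

When $\mu>\varepsilon$, the event $\widehat\mu\le0$ is a failure. When $\mu<-\varepsilon$, the event $\widehat\mu>0$ is a failure. Letting $\gamma\to0$ gives

$$
2\mathcal R_N(\varepsilon)\ge\int\min\big\{\mathrm d(\Pi'_+)^N,\ \mathrm d(\Pi'_-)^N\big\}.
$$

As $a'\downarrow a$, the laws $\Pi'_\pm$ converge in total variation to $\rho e^{\pm Y}\Pi_*$, because $1\pm\sigma\tanh\psi=e^{\pm Y}\operatorname{sech}\psi$. The integral therefore converges to $\rho^N\mathbb E_{\Pi_*}[e^{-|S|}]$. ∎

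**Lemma B.2.** *If $Q$ has no atoms and $\varepsilon\le4/5$, then $\mathcal R_N(\varepsilon)\ge\rho^N/(12(1+s))$.*

*Proof.* Let $\varphi_*(t)=\mathbb E_{Q_*}[\cos t\psi]$, so that $\varphi_*(t)\ge1-vt^2/2$. Fourier inversion gives

$$
\tfrac12\,\mathbb E_{\Pi_*}[e^{-|S|}]=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi_*(t)^N}{1+t^2}\,\mathrm dt .
$$

Suppose $N$ is even. The integrand is nonnegative, and for $|t|\le1/(1+s)$ it is at least $1-(1+s^2/2)t^2$. Integrating over this interval gives

$$
\mathcal R_N(\varepsilon)\ge\frac{2\rho^N}{3\pi(1+s)}.
$$

For odd $N$, use $\mathcal R_N\ge\mathcal R_{N+1}$, $\rho\ge3/5$ and $\sqrt{(N+1)v}\le\sqrt2\,s$. The resulting constant is $2/(5\pi\sqrt2)>1/12$. ∎

### B.3 Analysis of the Estimator

Throughout, $\varepsilon\le4/5$, and $\eta$ and $L$ are as in Section 4.3. Call a law $\Pi$ of $(x,\sigma)$ *balanced* if its $x$-marginal is at least $\frac25Q_*$ and

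$$
\big|\mathbb E_\Pi[Y;\psi\le L]\big|\le2\eta\sqrt{v_L},\qquad\mathbb E_\Pi[Y^2;\psi\le L]\ge(1-2\eta)v_L .
$$

The law $\Pi_*$ is balanced. Let $h(u)=e^{-u}\mathbf 1_{\{u>0\}}$.

**Lemma B.3.** *For every $f$ with $\|f\|_\infty\le1$, each of the two failure probabilities of (4) is at most*

$$
\rho^N\Big(7e^{-\kappa}+\sup_{\Pi\text{ balanced}}\ \sup_{y\in\mathbb R}\ \mathbb E_\Pi[h(S-y)]\Big).
$$

*Proof.* Flipping all signs changes $\widehat\mu$ to $-\widehat\mu$, so it suffices to treat the upper tail. Put $\tau=a(\mu+\varepsilon)/\rho$. By Lemma 3.2,

$$
M:=\mathbb E[e^Y]=G(a)+a\mu=\rho(1+\tau).
$$

Let $\Pi$ have density $e^Y/M$ with respect to the true law of $(x,\sigma)$. A change of measure gives

$$
\Pr(\widehat\mu>\mu+\varepsilon)=\rho^N\,e^{-N(\tau-\log(1+\tau))}\ \mathbb E_\Pi\big[e^{-(S-N\tau)}\mathbf 1_{\{S-N\tau+Z>0\}}\big]. \tag{5}
$$

The exponential factor in front of the expectation is at most 1. The integrand is at most $e^Z\le e^\kappa$. Let $\tau_0=\eta\sqrt{v_L}/8$, which is less than $1/50$.

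*Case 1: $|\tau|>\tau_0$.* Then $N(\tau-\log(1+\tau))\ge N\tau_0^2/3\ge2\kappa$, so (5) is at most $\rho^Ne^{-\kappa}$.

Assume from now on that $|\tau|\le\tau_0$. Whatever $f$ is,

$$
\mathbb E_\Pi[V_k^-]=\frac{\mathbb E_Q[u_k]}M=\frac{b_k}{1+\tau}.
$$

Since $b_1\le5/3$ and $b_2=v_L\le4/3$, it follows that

$$
|\mathbb E_\Pi[V_k^-]-b_k|\le2\tau_0b_k\le t_k,\qquad k=1,2. \tag{6}
$$

The summands of $V_1^\pm$ lie in $[0,1+2L]$, and we apply Hoeffding's inequality to them. The summands of $V_2^\pm$ lie in $[0,2L^2]$. If their mean is $m$, the multiplicative Chernoff bounds give, for $u>0$,

$$
\Pi^N(V_2^\pm\le m-u)\le e^{-Nu^2/(4L^2m)},\qquad\Pi^N(V_2^\pm\ge m+u)\le e^{-Nu^2/(2L^2(2m+u))}. \tag{7}
$$

With (6), these inequalities give $\Pi^N(E_-^c)\le4e^{-2\kappa}$.

*Case 2: $|\mathbb E_\Pi[V_k^+]-b_k|>3t_k$ for some $k$.* We claim that $\Pi^N(E_+)\le2e^{-2\kappa}$.

- For $k=1$, this is Hoeffding's inequality.
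- For $k=2$ and $m<b_2-3t_2$, use the second bound in (7) with $u=t_2$.
- For $k=2$ and $m>b_2+3t_2$, use the first bound with $u=m-b_2-2t_2$. Here $u^2/m\ge t_2^2/(b_2+3t_2)$.

Thus $Z=-\kappa$ outside an event of probability at most $6e^{-2\kappa}$. So (5) is at most $7\rho^Ne^{-\kappa}$.

*Case 3: $|\mathbb E_\Pi[V_k^+]-b_k|\le3t_k$ for both $k$.* On $E_-$ we have $Z\le0$. So (5) is at most

$$
\rho^N\big(\mathbb E_\Pi[h(S-N\tau)]+4e^{-\kappa}\big).
$$

It remains to show that $\Pi$ is balanced. By the definitions of $u_1$ and $u_2$,

$$
\mathbb E_\Pi[Y;\psi\le L]=\tfrac12\mathbb E_\Pi[V_1^+-V_1^-],\qquad\mathbb E_\Pi[Y^2;\psi\le L]=\tfrac12\mathbb E_\Pi[V_2^++V_2^-].
$$

Together with (6), these give the two moment conditions. The $x$-marginal of $\Pi$ has $Q$-density

$$
\frac{\cosh\psi+f\sinh\psi}M\ge\frac{e^{-\psi}}M\ge\frac{\operatorname{sech}\psi}{2\rho(1+\tau)}\ge\frac25\cdot\frac{\operatorname{sech}\psi}\rho .\qquad∎
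$$

**Lemma B.4.** *Let $\varphi$ be the characteristic function of $Y$ under a balanced law. For $|t|\le1/L$,*

$$
|\varphi(t)|^N\le\exp\Big(-\tfrac12(1-4\eta)\big(1-t^2L^2/3\big)Nv_Lt^2\Big).
$$

*Proof.* Let $p=\Pi(\psi\le L)$, so $p\ge1/5$. Let $\varphi_L$ and $\omega^2$ be the characteristic function and variance of $Y$ given $\psi\le L$. Then

$$
p\,\omega^2\ge(1-2\eta)v_L-4\eta^2v_L/p\ge(1-4\eta)v_L .
$$

Let $Y'$ and $Y''$ be independent with this conditional law, so that $|Y'-Y''|\le2L$. Using $1-\cos u\ge\frac{u^2}2(1-\frac{u^2}{12})$,

$$
1-|\varphi(t)|\ge\frac p2\big(1-|\varphi_L(t)|^2\big)=\frac p2\,\mathbb E\big[1-\cos t(Y'-Y'')\big]\ge\frac{t^2}2\Big(1-\frac{t^2L^2}3\Big)p\,\omega^2 .
$$

The claim follows from $|\varphi|^N\le e^{-N(1-|\varphi|)}$. ∎

We also use the Beurling–Selberg approximation in the following form.

**Lemma B.5** (Vaaler [15])**.** *Let $g$ be an integrable real function with finite total variation $V$, and let $T>0$. There are continuous integrable functions $g^-\le g\le g^+$ whose Fourier transforms vanish outside $[-T,T]$, with $\|g^\pm-g\|_1\le CV/T$.*

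Applying this to $h$ and using Fourier inversion gives

$$
\sup_y\mathbb E_\Pi[h(S-y)]\le\frac{1+C/T}{2\pi}\int_{-T}^T|\varphi(t)|^N\,\mathrm dt . \tag{8}
$$

### B.4 Proofs for Section 4

**Proof of Theorem 4.1.** The lower bound is Lemma B.2. Theorem 3.1 with $b=a$ and $r=\rho$ gives the upper bound $\rho^N/2$.

For the other upper bound, use (4) with $\eta=1/10$ and $L=L_0$. This is allowed, since $Q_*(\psi>L_0)\le v/L_0^2\le1/3$ and $Nv_L\ge s^2/2$. By Lemma B.4 and (8) with $T=1/L_0$, the supremum in Lemma B.3 is at most $CL_0/s$. Also $e^{-\kappa}\le\kappa^{-1/2}\le CL_0/s$. We take whichever of the two estimators has the smaller bound.

The last inequality in (3) is immediate when $s<1$. When $s\ge1$, it follows from part 3 of Lemma 3.2. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 3.1. Write $\Lambda(\varepsilon)$ to show the dependence on $\varepsilon$. By the definition of $\varepsilon_\delta$ and part 1 of Lemma 3.2, $\Lambda(\varepsilon_\delta)=\ell$.

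Let $0<\theta<1-\ell^{-1}\log(6+12\sqrt\ell)$. Convexity gives $\Lambda(\theta\varepsilon_\delta)\le\theta\ell$. By Lemma B.2 and $s^2\le4\Lambda$,

$$
\mathcal R_N(\theta\varepsilon_\delta)\ge\frac{e^{-\theta\ell}}{12(1+2\sqrt\ell)}>\frac{e^{-\ell}}2=\delta .\qquad∎
$$

**Proof of Theorem 4.3.** We omit the index $n$ and call the limit measure $\nu_\infty$. Fix $\eta\in(0,1/10]$ and $T\ge1$. Choose $L$ as follows.

- If $\nu_\infty$ is the point mass at 0, take $L=\eta/T$.
- Otherwise, take $L\ge2$ with $\nu_\infty([0,L))\ge1-\eta$.

In both cases, $v_L\ge(1-2\eta)v$ for large $n$. Also $Q_*(\psi>L)\le v\,\nu((L,\infty))/L^2\le1/2$ for large $n$. So estimator (4) is defined, and $e^{-\kappa}=o(1/s)$.

*Small frequencies.* By Lemma B.4, every balanced law satisfies

$$
|\varphi(t)|^N\le e^{-(1-7\eta)s^2t^2/2},\qquad|t|\le\eta/L. \tag{9}
$$

If $\nu_\infty$ is the point mass at 0, this covers all of $[-T,T]$.

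*Remaining frequencies.* Otherwise, choose $I=[i_0,i_1]\subset(0,\infty)$ with $\nu_\infty(I)>0$. Let $\theta$ be an argument of $\varphi(t)$. We have $1-\cos(u-\theta)\ge\frac12(\cos u-\cos\theta)^2$ and $\cos tY=\cos t\psi$. Since the $x$-marginal is at least $\frac25Q_*$,

$$
1-|\varphi(t)|=\mathbb E_\Pi[1-\cos(tY-\theta)]\ge\frac v{5i_1^2}\int_I(\cos tu-\cos\theta)^2\,\nu(\mathrm du).
$$

The integrands are equicontinuous for $\eta/L\le|t|\le T$ and $\theta\in[0,2\pi]$, and the endpoints of $I$ are not atoms of $\nu_\infty$. So the integral converges, uniformly in $(t,\theta)$, to the corresponding integral against $\nu_\infty$.

This limit is continuous in $(t,\theta)$. It is positive because the integrand has finitely many zeros in $I$, where $\nu_\infty$ has no atoms. Hence there is $c>0$ such that, for large $n$ and all balanced laws,

$$
|\varphi(t)|^N\le e^{-cs^2},\qquad\eta/L\le|t|\le T. \tag{10}
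$$

*Upper bound.* Lemma B.3 and (8)–(10) give

$$
\limsup\frac{s\,\mathcal R_N(\varepsilon)}{\rho^N}\le\frac{1+C/T}{\sqrt{2\pi(1-7\eta)}}.
$$

Now let $\eta\to0$ and $T\to\infty$.

*Lower bound.* Since $s^2\le4N/3$, we have $N\to\infty$. The measures $\nu_n$ are tight and $s\to\infty$, so for fixed $t$,

$$
N\big(1-\varphi_*(t/s)\big)=\int\frac{1-\cos(tu/s)}{(u/s)^2}\,\nu(\mathrm du)\longrightarrow\frac{t^2}2 .
$$

Thus $\varphi_*(t/s)^N\to e^{-t^2/2}$. As $\Pi_*$ is balanced, (9) and (10) apply to $\varphi_*$.

Let $g^-$ be the minorant of $e^{-|u|}$ from Lemma B.5, and let $\widehat{g^-}(t)=\int g^-(u)e^{-itu}\,\mathrm du$. By dominated convergence,

$$
s\,\mathbb E_{\Pi_*}[e^{-|S|}]\ge\frac s{2\pi}\int_{-T}^T\widehat{g^-}(t)\,\varphi_*(t)^N\,\mathrm dt\longrightarrow\frac{\widehat{g^-}(0)}{\sqrt{2\pi}}\ge\frac{2-C/T}{\sqrt{2\pi}}.
$$

Apply Lemma B.1 and let $T\to\infty$. ∎

**Example B.6** (the logarithm in (3) is necessary)**.** Fix $y\ge2$ and let $N\to\infty$. Take a nonatomic $Q$ and a set $A$ with $Q(A)=q=(\cosh y)/N$. Let $w$ be constant on $A$ and on its complement, with $P(A)=1/2$. Choose $\varepsilon$ so that $a=2q\sinh y$.

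Then $\psi=y$ on $A$, and $\psi=O(1/N)$ elsewhere. It follows that

$$
\varepsilon\to\tfrac12\tanh y,\qquad\Lambda\to\cosh y-1,\qquad NQ_*(A)\to1,\qquad s\to y .
$$

Under $\Pi_*$, no sample point falls in $A$ with probability tending to $1/e$. On this event, $S\to0$ in probability. Lemma B.1 gives $\liminf\mathcal R_N(\varepsilon)/\rho^N\ge1/(2e)$. So $\mathcal R_N(\varepsilon)$ exceeds $\rho^N/(1+s)$ by a factor of order $y$, which is the order of $\log(e+\Lambda)$.

### B.5 Proofs for Section 5

**Proof of Corollary 5.1.** By Theorem 4.1, it suffices to show that $L_0\le C$. Let $F$ be the distribution function of $\log(aw)$ under $P$. Define $u_0$ by $\tanh\operatorname{arsinh}(e^{u_0})=8/9$. Since $\mathbb E_P[\tanh\psi]\le4/5$, Markov's inequality gives $F(u_0)\ge1/10$.

For integers $j\ge0$, let $p_j=F(u_0+j+1)-F(u_0+j)$. By log-concavity,

$$
p_j\le1-\frac{F(u_0+j)}{F(u_0+j+1)}\le1-\frac{F(u_0)}{F(u_0+1)}\le10p_0 .
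$$

The measure $\psi^2\,\mathrm dQ_*$ is proportional to $\psi^2(\sinh\psi\cosh\psi)^{-1}\,\mathrm dP$. On the block $u_0+j<\log(aw)\le u_0+j+1$, this density is within universal factors of $(1+j)^2e^{-2j}$.

So the blocks with $j\ge J$ have total $\nu$-mass at most $C\sum_{j\ge J}(1+j)^2e^{-2j}$ times that of block 0. This is at most $1/2$ for a universal $J$, which proves $L_0\le C$. For Gaussians with a common covariance, $\log w$ is Gaussian under $P$. ∎

**Proof of Corollary 5.2.** The numbers $a_n$ are bounded, because $\varepsilon_n\le4/5$. It suffices to check the hypothesis of Theorem 4.3 along subsequences with $a_n\to a_\infty$.

If $a_\infty>0$, then $\nu_n$ converges by dominated convergence, since $\psi^2\operatorname{sech}\psi$ is bounded. The limit has no atoms.

Suppose $a_\infty=0$. Let $m(u)=\mathbb E_Q[w^2;w\le u]$ have index $\beta\in[0,1]$. Define measures $m_n$ by

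$$
m_n([0,y])=\frac{m(y/a_n)}{m(1/a_n)}.
$$

For $y>0$, the right side tends to $y^\beta$. So $m_n$ converges vaguely to $\beta y^{\beta-1}\mathrm dy$ if $\beta>0$, and to the point mass at 0 if $\beta=0$.

Up to normalization, $\nu_n$ is the image of $k(y)\,m_n(\mathrm dy)$ under $\operatorname{arsinh}$, where

$$
k(y)=\frac{\operatorname{arsinh}^2y}{y^2\sqrt{1+y^2}},\qquad k(0)=1 .
$$

The function $k$ is positive, continuous and $O(y^{-2})$. Potter's bound for regularly varying functions [16] gives $m_n([0,y])\le2y^{3/2}$ for all $y\ge1$ and large $n$. Summing over dyadic intervals shows that the measures $k\,m_n$ are tight. Hence $\nu_n$ converges to a law with no atom in $(0,\infty)$.

Finally, consider distinct univariate Gaussians. The law of $w$ has no atoms. If $\sigma_P^2<2\sigma_Q^2$, then $d_2<\infty$. Otherwise, let $\alpha=\sigma_P^2/(\sigma_P^2-\sigma_Q^2)\in(1,2]$. By [1, Appendix C], the density of $w$ is proportional to

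$$
y^{-1-\alpha}\,\big(\log(y/A)\big)^{-1/2}\cosh\big(c\sqrt{\log(y/A)}\big),\qquad y>A,
$$

for constants $A$ and $c$. This is regularly varying with index $-1-\alpha$. By Karamata's theorem [16], $m$ is regularly varying with index $2-\alpha\in[0,1)$. ∎
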